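\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\MS}{\mathcal{M}_S}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Beyond Decomposition:\\ Sharp Privacy Curves for Multi-Message Shuffle Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Su, Cheng and Wang identified the best amplification bound that can be obtained by decomposing a local randomizer, and asked what lies beyond it. A decomposition treats everything a user sends as one message. It therefore misses the privacy gained when the parts of a report are shuffled separately.

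We determine the privacy curve of every multi-message shuffle protocol with finitely many reports. Suppose that any $n_0$ users hide a change of one report with constant probability, and that the linear relations among reports are generated by relations of length $r$. Once the number of users $n$ exceeds $r^2n_0$ by logarithmic factors, every neighboring pair has the privacy curve of an explicit Gaussian mechanism, up to a shift of $O(n_0\log^2(n/\delta)/n)$ in $\varepsilon$ and an additive $\delta$. The constants are absolute. Within this error, linear attacks are optimal and constant backgrounds are the worst case. We also show that a Fourier parameter $\Lambda$ of a single report determines $n_0$ up to a quadratic gap: $\Omega(\Lambda)\le n_0\le\widetilde O(\Lambda^2)$. The threshold, the shift and the gap are each optimal up to logarithms. As an application, we obtain the privacy curve of joint compositions whose attributes are shuffled in overlapping bundles. It is valid with polynomially many users, whereas every decomposition needs exponentially many to give any guarantee.
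\end{abstract}

\section{Introduction}

Differential Privacy (DP) limits what a computation reveals about any one participant~\cite{DMNS06}. In the \emph{shuffle model}, users randomize their own data and a shuffler removes the link between messages and senders~\cite{Prochlo,Cheu19,Erl19}. Each user is then also protected by the noise of all the others. To calibrate a protocol, one needs to know how large this protection is.

For \emph{single-message} protocols there are general tools, notably the privacy blanket~\cite{Balle19} and the clone paradigm~\cite{FMT21,FMT23}. Su, Cheng and Wang~\cite{SCW25} placed both in one framework, the \emph{general clone}, and proved that the blanket is its best member. They wrote the resulting bound in terms of a sum of independent variables, called generalized privacy amplification random variables (GPARVs). They asked for bounds beyond decomposition, and proposed that the most vulnerable datasets have a \emph{constant background}, meaning that all unchanged users hold the same input.

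Their study of joint composition points to a larger gap. They observe that shuffling a tuple of noisy attributes as a unit is a different problem from shuffling each attribute separately. These are two extreme ways of cutting a report into messages. In general the messages of one user are dependent, and they mix with those of other users. Decompositions ignore the mixing, and composition theorems do not allow the dependence. Although multi-message protocols can be far more accurate than single-message ones~\cite{BC20,Balle20,Ghazi21}, they have been analyzed one design at a time.

\subsection{Our contributions}

We give a sharp \emph{specific bound} for an arbitrary multi-message randomizer. A \emph{report} is the histogram of one user's messages, and the analyzer learns the sum of the reports. Let $\Y$ be the finite set of possible reports. The \emph{crowd size} $n_0$ is the number of users needed to hide a change of one report up to total variation distance $1/2$. The \emph{relation length} $r$ is the length of the identities $y_1+\dots+y_r=y_1'+\dots+y_r'$ needed to describe the linear structure of $\Y$. It is at most $2$ for the usual report formats.

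\paragraph{The privacy curve.}
Let $L=\ln(n/\delta)$ and suppose that $n\ge Cn_0\big(L^2+r^2(L+\ln|\Y|)\big)$. Our main result, Theorem~\ref{thm:main}, shows that every neighboring pair has the privacy curve of $\mathcal N(\sigma,1)$ versus $\mathcal N(0,1)$, where
\[
\sigma^2=a^\top\Sigma^{-1}a .
\]
Here $a$ is the change in the mean report of the differing user, and $\Sigma$ is the covariance of the sum of the other reports. The upper and lower bounds agree up to a shift of $O(n_0L^2/n)$ in $\varepsilon$ and an additive $O(\delta)$. Constant backgrounds maximize $\sigma$, so they are the most vulnerable up to this error.

\paragraph{The crowd size.}
A sum of reports can leak through a parity or another modular statistic. Theorem~\ref{thm:crowd} shows that, up to a polynomial, such statistics are the only obstruction to hiding. If $\Lambda$ users suffice against each statistic $\ip{\theta}{\cdot}\bmod 2\pi$ separately, then $\widetilde O(\Lambda d_0)$ users suffice against all tests, where $d_0\le\Lambda$ is the dimension of $\Y$. All our hypotheses can thus be checked on a single report.

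\paragraph{Joint composition with overlapping bundles.}
Suppose each attribute is randomized once, and small overlapping bundles of attributes go to separate shufflers. We compute $\sigma$ in closed form. It is obtained from the lower-bound GPARV of~\cite{SCW25} by deleting every interaction that lies in no bundle.

\paragraph{Technique.}
We never approximate the distribution of the output. We first show that it is close to a measure with a small Fourier spectrum. On that spectrum, the logarithm of a shift operator is a linear function of the shift. This lets us divide the change in one report into real-valued shares, one for each other user. One half of the users absorbs its shares while the other half smooths out the lattice, and then the halves exchange roles.

\subsection{Related Work}

Takagi and Liew~\cite{TL26} found the Gaussian asymptotics of the single-message blanket bound and of the constant-background lower bound, and characterized when the two agree. The closest result to ours is by Shvets~\cite{Shv26a}. For binary inputs and a fixed full-support channel, he identified the constant $a^\top\Sigma^{-1}a$, noted that constant backgrounds maximize it, and computed the privacy curve at $\varepsilon=\Theta(n^{-1/2})$ with additive error $O(1/n)$. He also treated a fixed number of unbundled messages. His constants depend on the channel. We allow arbitrary inputs, dependent messages and very small $\delta$, and the protocol may vary with $n$. Erlingsson et al.~\cite{Erl20} advocated cutting reports into fragments.

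For one fixed protocol, the classical local limit theorem already suggests a Gaussian limit. The difficulty is to obtain it uniformly and at the right population size. Quantitative lattice limit theorems pay polynomial factors in the dimension~\cite{BLX18,KLP17}. For example, that of Kuperberg, Lovett and Peled assumes a transitive symmetry and more than $d_0^6$ summands. Our two parameters have precursors there: smoothness under shifts in~\cite{BLX18}, and short relations in~\cite{KLP17}. Functions that preserve short relations are known as Freiman homomorphisms~\cite{TV06}.

Several ingredients are borrowed. Lemma~\ref{lem:block} uses Mineka's coupling~\cite{Min73}. Deducing near-invariance from slow entropy growth goes back to Kaimanovich and Vershik~\cite{KV83}. The majority vote in Lemma~\ref{lem:band} imitates the median trick of quantum phase estimation. Sharing a derivative among independent summands is the idea behind Stam's inequality~\cite{Sta59}.

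\subsection{Roadmap}

Section~\ref{sec:prelim} sets up the model, and Section~\ref{sec:review} recalls what decompositions provide. Section~\ref{sec:crowd} characterizes the crowd size. Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:joint} applies it to joint composition. Sections~\ref{sec:tight} and~\ref{sec:limit} discuss tightness and limitations.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}[Multi-Message Protocol]
A local randomizer $\R$ maps an input $x\in\X$ to a random report in a finite set $\Y\subseteq\{0,\dots,M\}^d$. The $j$-th coordinate counts the messages of type $j$. We assume that $|\Y|\ge2$ and that every report is possible under some input. On a dataset $X=(x_1,\dots,x_n)$ the output is $\MS(X)=Y_1+\dots+Y_n$, with independent $Y_i\sim\R(x_i)$.
\end{definition}

This covers several shufflers, since a message type may name its shuffler. It also covers secure summation over the integers.

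\begin{definition}[Privacy Curve]
Let $D_\alpha(P\|Q)=\int[P-\alpha Q]_+$. Datasets are neighboring, written $X^0\simeq X^1$, if they differ in one entry. By symmetry we take $X^b=(x_1^b,x_2,\dots,x_n)$. The privacy curve of the protocol is
\[
\delta_n(\varepsilon)=\sup_{X^0\simeq X^1}D_{e^\varepsilon}\big(\MS(X^0)\,\|\,\MS(X^1)\big),
\]
and the protocol is $(\varepsilon,\delta)$-DP if $\delta_n(\varepsilon)\le\delta$. The Gaussian curve is $\G_\sigma(\varepsilon)=D_{e^\varepsilon}(\mathcal N(\sigma,1)\|\mathcal N(0,1))$, for $\varepsilon\in\mathbb R$.
\end{definition}

\paragraph{Notation.}
Let $\V=\Y-\Y$, and let $d_0$ be the dimension of its span. We write $\Sigma_x$ for the covariance matrix of $\R(x)$. Covariance matrices are inverted on the span of $\V$. For a set $I$ of users with given inputs, $p_I$ is the law of the sum of their reports.

We work in the convolution algebra $\ell^1(\Z^d)$. Let $\tau_v$ be the point mass at $v$, and let $z_v=\tau_v-\tau_0$. Products of these operators are convolutions, and $1$ stands for $\tau_0$. A pointwise product is written $W\cdot p$. We write $h\approx_\kappa h'$ for $\|h-h'\|_1\le\kappa$. The Fourier transform is $\hat h(\theta)=\sum_sh(s)e^{i\ip\theta s}$, where $\theta\in\T^d=(\mathbb R/2\pi\Z)^d$ and $\T^d$ has total measure $1$. The distance from $t$ to $2\pi\Z$ is $|t|_\T$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

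\begin{definition}[Bounded Operator]
An element $h\in\ell^1(\Z^d)$ is $(\eta,\kappa)$-bounded on a distribution $p$ if $h*p\approx_\kappa W\cdot p$ for some function $W$ with $|W|\le\eta$.
\end{definition}

\begin{lemma}\label{lem:poly}
Suppose $z$ and $z'$ are $(\eta,\kappa)$-bounded on each of $p_1,\dots,p_J$. Let $F(z,z')=\sum c_{jl}z^jz'^l$ have total degree at most $J$, and put $\bar F(t)=\sum|c_{jl}|t^{j+l}$. Then $F(z,z')$ is $\big(\bar F(\eta),\bar F(\eta+\kappa)-\bar F(\eta)\big)$-bounded on $p_1*\dots*p_J*p'$, for every distribution $p'$.
\end{lemma}

\begin{proof}
For independent $S\sim p$ and $S'\sim p'$,
\[
(W\cdot p)*(W'\cdot p')=\E[W(S)W'(S')\mid S+S'=\cdot\,]\cdot(p*p').
\]
Apply the factors of a monomial of degree $j$ to $j$ different distributions and expand. The term with no remainder has weight at most $\eta^j$. The other terms have total norm at most $(\eta+\kappa)^j-\eta^j$. Convolving with the unused distributions preserves both bounds. Now sum over the monomials.
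\end{proof}

\section{Review of Existing Analysis Techniques}\label{sec:review}

To apply a single-message analysis to $\R$, one gives the analyzer the shuffled list of whole reports, from which $\MS$ can be computed. Call this the \emph{bundled} protocol. Two facts from~\cite{SCW25} describe this approach. First, every bound obtained from a general clone decomposition is at least the divergence of the bundled protocol. Second, suppose the background is constantly $x$ and $\R(x)$ has full support. Then that divergence equals
\[
\frac1n\,\E\Big[\sum_{i=1}^nG_i\Big]_+,\qquad
G_i=\frac{\R(x_1^0)(Y_i)-e^\varepsilon\R(x_1^1)(Y_i)}{\R(x)(Y_i)},\qquad Y_i\sim\R(x).
\]
The variable $G_i$ is the \emph{lower-bound GPARV}. It may be any function of the report, and $\sum_iG_i$ usually cannot be recovered from $\sum_iY_i$. We will see that only its affine part survives.

\section{Block Clone and the Crowd Size}\label{sec:crowd}

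\subsection{Block clone}

\begin{definition}[Crowd Size]
The crowd size $n_0$ is the least integer such that $\|z_v*p_I\|_1\le1$ for all $v\in\V$ and all sets $I$ of $n_0$ users with arbitrary inputs. It is infinite if there is no such integer.
\end{definition}

A block of $n_0$ users acts like one clone: with probability $1/2$ it adds a fair coin in direction $v$.

\begin{lemma}[Block Clone]\label{lem:block}
Let $q\ge1$ be an integer, $|I|\ge qn_0$, $v\in\V$ and $0<\eta\le1$. Then
\begin{enumerate}
\item[(a)] $z_v$ is $(\eta,4e^{-\eta^2q/72})$-bounded on $p_I$;
\item[(b)] $\|z_v*\sqrt{p_I}\|_2^2\le4/q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $v\ne0$, and let $p$ be the law of a block of $n_0$ users. The measure $w=\min(p,\tau_{-v}*p)$ has mass at least $1/2$, and $\frac12(1+\tau_v)*w\le p$. Use this in $q$ disjoint blocks. It follows that $p_I$ is a mixture of translates of the law of $\mathrm{Bin}(K,\frac12)\,v$, where $K\sim\mathrm{Bin}(q,\frac12)$.

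Fix $K$. Let $b$ and $b'$ be the mass functions of $\mathrm{Bin}(K,\frac12)$ and $\mathrm{Bin}(K+1,\frac12)$, and let $\xi_j=(2j-K-1)/(K+1)$. Then
\[
b(j-1)+b(j)=2b'(j),\qquad b(j-1)-b(j)=2b'(j)\,\xi_j .
\]
Under $b'$, the variable $\xi_j$ is an average of $K+1$ fair signs. If $|\xi_j|\le\eta/3$, the identities give $|b(j-1)-b(j)|\le\eta\,b(j)$. By Hoeffding's inequality, the other indices contribute at most $4e^{-\eta^2K/18}$ in $\ell^1$. Part (a) follows from $\E e^{-tK}\le e^{-tq/4}$ for $0\le t\le1$. For (b),
\[
\sum_j\big(\sqrt{b(j-1)}-\sqrt{b(j)}\big)^2\le\sum_j\frac{(b(j-1)-b(j))^2}{b(j-1)+b(j)}=\frac2{K+1}.
\]
Squared Hellinger distance is jointly convex, and $\E[1/(K+1)]\le2/q$.
\end{proof}

Averaging (a) over the two reports of the differing user already gives amplification: the protocol is $(C\sqrt{n_0\ln(4/\delta)/n},\delta)$-DP whenever $n\ge Cn_0\ln(4/\delta)$.

\begin{example}
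Suppose each user sends exactly $M$ messages. With probability $\gamma$, one of them is uniform on the $d$ types and independent of the others, which may be arbitrarily dependent. For a difference $v$ of two unit vectors and $N$ users, the computation above applies with $K\sim\mathrm{Bin}(N,2\gamma/d)$. It gives $\|z_v*p_I\|_1\le2\|z_v*\sqrt{p_I}\|_2\le2\sqrt{d/(\gamma N)}$. By the triangle inequality, $n_0\le\lceil4M^2d/\gamma\rceil$.
\end{example}

\subsection{Modular linear tests determine the crowd size}

Write $\Var_x(\theta)=1-|\E e^{i\ip\theta Y}|^2$ for the variance of $e^{i\ip\theta Y}$ when $Y\sim\R(x)$.

\begin{definition}[Fourier Index]
The Fourier index $\Lambda$ is the least constant such that
\begin{equation}\label{eq:index}
|1-e^{i\ip\theta v}|^2\le\Lambda\Var_x(\theta)\qquad\text{for all }x\in\X,\ \theta\in\T^d,\ v\in\V.
\end{equation}
It is infinite if there is no such constant.
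\end{definition}

Suppose $\Lambda<\infty$. Scaling $\theta$ to zero in \eqref{eq:index} gives $\ip\theta v^2\le\Lambda\,\theta^\top\Sigma_x\theta$. Thus the total covariance $\Sigma$ of any $N$ users is invertible on the span of $\V$. By convexity and Cauchy--Schwarz,
\begin{equation}\label{eq:lev}
|v^\top\Sigma^{-1}v'|\le\Lambda/N\qquad\text{for all }v,v'\in\operatorname{conv}\V .
\end{equation}
Taking $N=1$ and $v=v'=Y-\E Y$, and then expectations, we get $1\le d_0\le\Lambda$.

\begin{theorem}[Crowd Size]\label{thm:crowd}
For every local randomizer,
\[
\Lambda/128\ \le\ n_0\ \le\ C\Lambda d_0\ln(2\Lambda M)\ \le\ C\Lambda^2\ln(2\Lambda M).
\]
\end{theorem}

\begin{proof}
For the first inequality, assume $n_0<\infty$. Fix $x,\theta,v$ and put $\nu=\Var_x(\theta)$. Let $I$ consist of $qn_0$ users with input $x$. Lemma~\ref{lem:block}(b) gives $\|z_v*p_I\|_1^2\le16/q$. Fourier coefficients are bounded by the $\ell^1$ norm, so
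\[
|1-e^{i\ip\theta v}|^2(1-\nu)^{qn_0}\le16/q .
\]
If $0<\nu\le1/(2n_0)$, take $q=\lfloor1/(2n_0\nu)\rfloor$ to obtain $|1-e^{i\ip\theta v}|^2\le32/q\le128n_0\nu$. If $\nu=0$, let $q\to\infty$. If $\nu>1/(2n_0)$, the bound $128n_0\nu$ is trivial.

For the second inequality, assume $\Lambda<\infty$. Let $I$ be any set of $N$ users, with sum $S$. The sum is determined by $d_0$ of its coordinates, so its entropy is at most $d_0\ln(1+NM)$. The reports are independent, so their mutual informations with $S$ add up to at most this entropy. Hence some report $Y$, from a user with input $x$, has mutual information at most $\iota=d_0\ln(1+NM)/N$ with $S$.

Let $p$ be the law of the sum of the other $N-1$ reports, and let $\psi=\sqrt p$. Relative entropy dominates squared Hellinger distance, and the mean minimizes mean squared distance. Therefore
\[
\iota\ge\E\,\mathrm{KL}(\tau_Y*p\,\|\,p_I)\ge\E\|\tau_Y*\psi-\sqrt{p_I}\|_2^2\ge\E\big\|\tau_Y*\psi-\E[\tau_Y*\psi]\big\|_2^2=\int\Var_x(\theta)|\hat\psi(\theta)|^2\,d\theta ,
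\]
where the last step is Parseval's identity. By \eqref{eq:index}, every $v\in\V$ now satisfies
\[
\|z_v*p_I\|_1^2\le\|z_v*p\|_1^2\le4\|z_v*\psi\|_2^2=4\int|1-e^{i\ip\theta v}|^2|\hat\psi(\theta)|^2\,d\theta\le4\Lambda\iota .
\]
Since $d_0\le\Lambda$, this is at most $1$ for $N=\lceil C\Lambda d_0\ln(2\Lambda M)\rceil$.
\end{proof}

Finiteness of $n_0$ is necessary for the privacy curve to tend to zero.

\begin{corollary}\label{cor:dich}
If $\X$ is finite and $n_0=\infty$, then $\inf_{n,\varepsilon}\delta_n(\varepsilon)>0$.
\end{corollary}

\begin{proof}
Let $\Gamma_x$ be the group generated by the differences $y-y'$ of reports that are possible under $x$. Each such difference satisfies $|1-e^{i\ip\theta{y-y'}}|^2\le\Var_x(\theta)/\big(\R(x)(y)\,\R(x)(y')\big)$. If $\V\subseteq\Gamma_x$ for all $x$, the triangle inequality gives $\Lambda<\infty$, contradicting Theorem~\ref{thm:crowd}. So for some $x$ there is a report $y$, possible under some $x'$, outside the coset of $\Gamma_x$ that supports $\R(x)$. The output on $(x,x,\dots,x)$ always lies in one coset of $\Gamma_x$. On $(x',x,\dots,x)$ it leaves that coset with probability at least $\R(x')(y)$.
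\end{proof}

\section{The Sharp Privacy Curve}\label{sec:main}

\subsection{Main theorem}

\begin{definition}[Relation Length]
A function $f:\Y\to\mathbb R$ preserves relations of length $r$ if $\sum_{j\le r}f(y_j)=\sum_{j\le r}f(y_j')$ whenever $\sum_{j\le r}y_j=\sum_{j\le r}y_j'$. The relation length of $\Y$ is the least $r\ge1$ such that every such $f$ is the restriction of an affine function.
\end{definition}

Shorter relations can be padded to length $r$. The relation length is always finite, because the affine dependencies among the points of $\Y$ have an integer basis. Single-message protocols have $r=1$. If $\Y$ is closed under deleting a message, the relations $y+0=(y-e_j)+e_j$ give $r\le2$. The same bound holds for the set of all multisets of size $M$, as one sees by dropping a coordinate.

\begin{theorem}[Sharp Privacy Curve]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\R$ have crowd size $n_0$ and relation length $r$. Let $0<\delta\le1/2$ and $L=\ln(n/\delta)$, and suppose that
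\[
n\ge Cn_0\big(L^2+r^2(L+\ln|\Y|)\big).
\]
For neighboring datasets $X^b=(x_1^b,x_2,\dots,x_n)$, put
\[
a=\E\R(x_1^0)-\E\R(x_1^1),\qquad\Sigma=\sum_{i=2}^n\Sigma_{x_i},\qquad\sigma^2=a^\top\Sigma^{-1}a,\qquad\Delta=\frac{Cn_0L^2}{n}.
\]
Then for all $\varepsilon\ge0$,
\[
\G_\sigma(\varepsilon+\Delta)-\delta\ \le\ D_{e^\varepsilon}\big(\MS(X^0)\,\|\,\MS(X^1)\big)\ \le\ \G_\sigma(\varepsilon-\Delta)+\delta .
\]
\end{theorem}

\begin{corollary}[Most Vulnerable Datasets]\label{cor:worst}
Let $V=\sup a^\top\Sigma_x^{-1}a$, the supremum being over $x,x_1^0,x_1^1\in\X$, and let $\sigma_*^2=V/(n-1)$. Let $\delta_n^{\mathrm{const}}$ be the privacy curve restricted to constant backgrounds. Under the hypotheses of Theorem~\ref{thm:main},
\[
\G_{\sigma_*}(\varepsilon+\Delta)-\delta\le\delta_n^{\mathrm{const}}(\varepsilon)\le\delta_n(\varepsilon)\le\G_{\sigma_*}(\varepsilon-\Delta)+\delta .
\]
\end{corollary}

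\begin{proof}
Summing $\ip\theta a^2\le V\,\theta^\top\Sigma_{x_i}\theta$ over $i$ gives $\sigma\le\sigma_*$. Constant backgrounds make $\sigma$ arbitrarily close to $\sigma_*$. Finally, $\G_\sigma$ is continuous and increasing in $\sigma$.
\end{proof}

The rest of this section proves Theorem~\ref{thm:main}.

\subsection{The output is almost band-limited}

For $0<\rho\le1$, let $U_\rho=\{\theta\in\T^d:|\ip\theta v|_\T\le\rho\text{ for all }v\in\V\}$. Cutting off $\hat p_I$ outside $U_\rho$ gives poor control in $\ell^1$ when the dimension is high. We cut off the transform of a square root instead.

\begin{lemma}\label{lem:band}
Let $0<\kappa\le1$ and $|I|\ge Cn_0\rho^{-2}\ln(2|\Y|/\kappa)$. There is a nonnegative $p'$ with $\|p'\|_1\le1$ and $p'\approx_\kappa p_I$ whose Fourier transform vanishes outside $U_\rho$.
\end{lemma}

\begin{proof}
Partition $I$ into $Q=\lceil16\ln(2|\Y|/\kappa)\rceil$ groups, each with at least $\lceil160/\rho^2\rceil n_0$ users. Let $\psi_j$ be the square root of the law of group $j$, and let $\Psi(s_1,\dots,s_Q)=\prod_j\psi_j(s_j)$. Then $|\hat\Psi|^2$ is the density of independent random points $\theta_1,\dots,\theta_Q\in\T^d$.

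Fix $v\in\V$. Lemma~\ref{lem:block}(b) and Parseval's identity give $\E|1-e^{i\ip{\theta_j}v}|^2\le\rho^2/40$. Since $|1-e^{it}|\ge2|t|_\T/\pi$, Markov's inequality gives $\Pr[|\ip{\theta_j}v|_\T>\rho/2]\le1/4$. Call a tuple $(\theta_1,\dots,\theta_Q)$ \emph{good} if, for every $v\in\V$, more than half of the indices $j$ satisfy $|\ip{\theta_j}v|_\T\le\rho/2$. By Hoeffding's inequality and a union bound, the tuple is good except with probability $|\Y|^2e^{-Q/8}\le\kappa^2/4$.

Define $\Phi\in\ell^2((\Z^d)^Q)$ by $\hat\Phi=\hat\Psi\cdot\mathbf 1_{\mathrm{good}}$. Then $\|\Phi\|_2\le1$ and $\|\Psi-\Phi\|_2\le\kappa/2$. Put
\[
p'(s)=\sum_{s_1+\dots+s_Q=s}|\Phi(s_1,\dots,s_Q)|^2 .
\]
The same formula with $\Psi$ gives $p_I$. Hence $\|p_I-p'\|_1\le\big\||\Psi|^2-|\Phi|^2\big\|_1\le2\|\Psi-\Phi\|_2\le\kappa$. By Parseval's identity,
\[
\widehat{p'}(\omega)=\int\hat\Phi(\theta_1+\omega,\dots,\theta_Q+\omega)\,\overline{\hat\Phi(\theta_1,\dots,\theta_Q)}\,d\theta_1\cdots d\theta_Q .
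\]
If this is nonzero, some tuple and its translate by $\omega$ are both good. For each $v$ the two majorities share an index, so $|\ip\omega v|_\T\le\rho$.
\end{proof}

\subsection{The logarithm of a shift is linear}

Fix an integer $J\ge2$ and put $\kappa=4^{-J}$. The truncated logarithm of $\tau_v$ is
\[
\ell_v=\sum_{j=1}^J\frac{(-1)^{j-1}}{j}z_v^j=z_v\,u(z_v),\qquad\text{where } u(z)=\sum_{j=1}^{J}\frac{(-z)^{j-1}}j .
\]

\begin{lemma}\label{lem:lin}
Let $|I|\ge Cn_0r^2(J+\ln|\Y|)$. If real numbers $(c_v)_{v\in\V}$ satisfy $\sum_vc_vv=0$, then
\[
\Big\|\sum_vc_v\,\ell_v*p_I\Big\|_1\le\kappa\sum_v|c_v| .
\]
\end{lemma}

\begin{proof}
Let $\rho=c/r$ for a small absolute constant $c$. Take $p'$ from Lemma~\ref{lem:band} with error $8^{-J}/4$.

We first check a Bernstein-type inequality: if $\hat h$ vanishes outside $U_\rho$, then $\|z_v*h\|_1\le\|h\|_1/8$. Let $\varphi$ be the trapezoid on $\T$ that equals $1$ on $[-\rho,\rho]$ and $0$ outside $[-2\rho,2\rho]$. Write $F(t)=(e^{it}-1)\varphi(t)=\sum_jF_je^{ijt}$. Then $z_v*h=\sum_jF_j\tau_{jv}*h$, because the Fourier transforms agree. We have $|F|\le2\rho$ and $|F'|\le3$, on a support of length $4\rho$. So Cauchy--Schwarz gives
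\[
\Big(\sum_j|F_j|\Big)^2\le\Big(\sum_j\frac1{1+\rho^2j^2}\Big)\big(\|F\|_2^2+\rho^2\|F'\|_2^2\big)\le C\rho^2 ,
\]
which proves the inequality when $c$ is small.

Consequently the series $h_v=\sum_{j\ge1}\frac{(-1)^{j-1}}jz_v^j*p'$ converges in $\ell^1$. Using $\|\ell_v\|_1\le2^{J+1}$, we get
\[
\|h_v-\ell_v*p_I\|_1\le8^{-J}/7+2^{J+1}8^{-J}/4\le\kappa .
\]
It remains to show that $\sum_vc_vh_v=0$.

Outside $U_\rho$, every $\hat h_v$ vanishes. For $\theta\in U_\rho$, let $t(v)\in[-\rho,\rho]$ represent $\ip\theta v$ modulo $2\pi$. Summing the logarithmic series gives $\hat h_v(\theta)=i\,t(v)\,\widehat{p'}(\theta)$. Fix $y_0\in\Y$ and let $f(y)=t(y-y_0)$. Then $t(y-y')=f(y)-f(y')$, since the two sides differ by a multiple of $2\pi$ of size at most $3\rho$. If $\sum_{j\le r}y_j=\sum_{j\le r}y_j'$, then $\sum_jt(y_j-y_j')$ is a multiple of $2\pi$ of size at most $r\rho$, and so is zero. Thus $f$ preserves relations of length $r$ and is affine. It follows that $t$ is the restriction of a linear function, and $\sum_vc_v\hat h_v(\theta)=0$.
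\end{proof}

\subsection{The likelihood ratio is linear}

For a set $I$ of $N$ users with sum $S$ and total covariance $\Sigma$, define
\[
\lambda_v(s)=v^\top\Sigma^{-1}(s-\E S).
\]

\begin{theorem}[Ratio Theorem]\label{thm:ratio}
Suppose $N\ge Cn_0\big(J^2+r^2(J+\ln|\Y|)\big)$. For every $v\in\V$ there is a function $W$ with $|W|\le Cn_0J^2/N$ such that
\[
\tau_v*p_I\ \approx_{Cn_0\kappa}\ (1+\lambda_v+W)\cdot p_I .
\]
\end{theorem}

\begin{proof}
We use $\Lambda\le128n_0$ throughout. Partition $I$ into two parts $I_1,I_2$, and each part into $J$ groups of at least $qn_0$ users, where $q=\lfloor N/(2Jn_0)\rfloor$. Define $\eta>0$ by $4e^{-\eta^2q/72}=\kappa$. Then
\begin{equation}\label{eq:eta}
cn_0J^2/N\le\eta^2\le Cn_0J^2/N ,
\end{equation}
and the hypothesis lets us assume $\eta\le1/16$. By Lemma~\ref{lem:block}(a), every $z_w$ with $w\in\V$ is $(\eta,\kappa)$-bounded on every group. Apply Lemma~\ref{lem:poly} with the coefficientwise majorants $\sum_{j\ge2}t^j/j$ and $2t/(1-t)$. As $\eta+\kappa\le1/8$, it shows that for all $w,w'\in\V$,
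\begin{align}
z_v-\ell_v&\ \text{ is $(\eta^2,\kappa)$-bounded on }p_I,\label{eq:b1}\\
\tau_{w'}u(z_w)-1&\ \text{ is $(3\eta,3\kappa)$-bounded on $p_{I_1}$ and on }p_{I_2}.\label{eq:b2}
\end{align}

\emph{Step 1: dividing the shift.}
Let $\mu_i$ be the law of $Y_i$, and let $g_i(y)=v^\top\Sigma^{-1}(y-\E Y_i)$. Then $\E g_i(Y_i)=0$ and $\sum_ig_i(Y_i)=\lambda_v(S)$. By \eqref{eq:lev},
\begin{equation}\label{eq:g}
|g_i|\le\Lambda/N,\qquad\sum_i\E g_i(Y_i)^2=v^\top\Sigma^{-1}v\le\Lambda/N .
\end{equation}
Let $\E_i$ denote expectation over auxiliary independent $Y,Y',Y''\sim\mu_i$. We have
\[
\sum_i\E_i[g_i(Y)(Y-Y')]=\sum_i\Sigma_{x_i}\Sigma^{-1}v=v .
\]
This is a linear relation on $\V$ whose coefficients have total absolute value at most $1+\Lambda$. Put $H_i=\E_i[g_i(Y)\,\ell_{Y-Y'}]$. Lemma~\ref{lem:lin} gives
\begin{equation}\label{eq:split}
\ell_v*p_I\ \approx_{(1+\Lambda)\kappa}\ \sum_iH_i*p_I .
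\end{equation}

\emph{Step 2: absorbing one share.}
Fix $i\in I_1$. From $z_{y-y'}\tau_{y''}=(\tau_y-\tau_{y'})\tau_{y''-y'}$ we obtain
\[
H_i*\mu_i=\E_i\big[g_i(Y)\,(\tau_Y-\tau_{Y'})\,\tau_{Y''-Y'}\,u(z_{Y-Y'})\big].
\]
By \eqref{eq:b2}, there are functions $B_{y,y',y''}$, bounded in absolute value by $3\eta$, such that
\[
\tau_{y''-y'}\,u(z_{y-y'})*p_{I_2}\ \approx_{3\kappa}\ (1+B_{y,y',y''})\cdot p_{I_2}.
\]
Substitute this and collect the terms in which the remaining shift is $\tau_y$. Since $\E_ig_i(Y)=0$,
\begin{equation}\label{eq:absorb}
H_i*\mu_i*p_{I_2}\ \approx_{6\kappa\Lambda/N}\ \sum_y\mu_i(y)\,\tau_y*\Big(\big(g_i(y)+\xi_i(y,\cdot)\big)\cdot p_{I_2}\Big),
\end{equation}
where
\[
\xi_i(y,s)=g_i(y)\,\E_i[B_{y,Y',Y''}(s)]-\E_i[g_i(Y)B_{Y,y,Y''}(s)].
\]
The two terms have the same average over $y\sim\mu_i$. Hence, for every $s$,
\begin{equation}\label{eq:xi}
\E_i\,\xi_i(Y,s)=0,\qquad|\xi_i(y,s)|\le3\eta\big(|g_i(y)|+\E_i|g_i(Y)|\big).
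\end{equation}
For $i\in I_2$, define $\xi_i$ in the same way with the two parts exchanged.

\emph{Step 3: adding the shares.}
Let $S_1,S_2$ be the sums of the two parts, and put
\[
\Xi_1=\sum_{i\in I_1}\xi_i(Y_i,S_2),\qquad\Xi_2=\sum_{i\in I_2}\xi_i(Y_i,S_1).
\]
Convolve \eqref{eq:absorb} with the laws of the other users in the part of $i$, and sum over all $i\in I$. This gives
\begin{equation}\label{eq:sum}
\sum_iH_i*p_I\ \approx_{6\Lambda\kappa}\ \big(\lambda_v+\E[\Xi_1+\Xi_2\mid S=\cdot\,]\big)\cdot p_I .
\end{equation}
Given $S_2$, the terms of $\Xi_1$ are independent. By \eqref{eq:g} and \eqref{eq:xi}, they are centered, are bounded by $6\eta\Lambda/N$, and have total variance at most $36\eta^2\Lambda/N$. Bernstein's inequality and \eqref{eq:eta} give
\[
|\Xi_1|\le C\eta\big(\sqrt{\Lambda J/N}+\Lambda J/N\big)\le C\eta^2
\]
except with probability $\kappa$. We always have $|\Xi_1|\le\Lambda$, so the exceptional event contributes at most $\Lambda\kappa$ in $\ell^1$ to \eqref{eq:sum}. The same holds for $\Xi_2$. Now write $\tau_v=1+\ell_v+(z_v-\ell_v)$ and combine \eqref{eq:b1}, \eqref{eq:split} and \eqref{eq:sum}.
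\end{proof}

\subsection{Proof of the main theorem}

We use the one-dimensional bounded case of a theorem of Zaitsev.

\begin{lemma}[Theorem 1.1 in \cite{Zai87}]\label{lem:zai}
Let $A$ be a sum of independent centered real variables, each bounded in absolute value by $b$. Let $Z$ be a centered Gaussian with the same variance. For all $s\in\mathbb R$ and $t>0$,
\[
\Pr[A>s+t]\le\Pr[Z>s]+Ce^{-ct/b},
\]
and the same inequality holds with $A$ and $Z$ exchanged.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $I=\{2,\dots,n\}$, $N=n-1$ and $J=\lceil C_0L\rceil$, where the absolute constant $C_0$ makes the errors $Cn_0\kappa$ below add up to at most $\delta$. Let $\eta$ be as in \eqref{eq:eta}. By enlarging the constant in the hypothesis, we may assume that Theorem~\ref{thm:ratio} applies and that $\eta$ is below any prescribed absolute constant.

For nonnegative nonincreasing functions of $\varepsilon$, write $F\sim F'$ if
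\[
F(\varepsilon+C\eta^2)\le F'(\varepsilon)+Cn_0\kappa\qquad\text{for all }\varepsilon\ge-\eta,
\]
and the same holds with $F$ and $F'$ exchanged. This relation is transitive, with the constants adding. Let $A=\lambda_a(S)$, which has variance $\sigma^2$, and let $Z\sim\mathcal N(0,\sigma^2)$. It suffices to prove
\begin{equation}\label{eq:chain}
D_{e^\varepsilon}\big(\MS(X^0)\|\MS(X^1)\big)\ \sim\ \E[A-\varepsilon]_+\ \sim\ \E[Z-\varepsilon]_+\ \sim\ \G_\sigma(\varepsilon).
\end{equation}

Fix $y_0\in\Y$ and put $a_b=\E\R(x_1^b)-y_0$, so that $a=a_0-a_1$. Averaging Theorem~\ref{thm:ratio} over the first user's report shows that the law $P_b$ of $\MS(X^b)-y_0$ satisfies
\[
P_b\approx_{Cn_0\kappa}(1+\lambda_{a_b}+W_b)\cdot p_I,\qquad|W_b|\le C\eta^2 .
\]
The bounds \eqref{eq:g} hold for every $v\in\operatorname{conv}\V$. So $|\lambda_{a_b}(S)|\le\Lambda$ always. By Bernstein's inequality there is an absolute $C_1\ge1$ such that $|\lambda_{a_0}(S)|,|\lambda_{a_1}(S)|\le C_1\eta$ except with probability $\kappa$. When these two bounds hold and $|\varepsilon|\le4C_1\eta$,
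\[
(1+\lambda_{a_0}+W_0)-e^\varepsilon(1+\lambda_{a_1}+W_1)=A-\varepsilon+O(\eta^2).
\]
The exceptional event contributes $O(n_0\kappa)$ to the expected positive part of either side. This proves the first relation in \eqref{eq:chain} for $\varepsilon\le3C_1\eta$. At $\varepsilon=3C_1\eta$ both functions are already $O(n_0\kappa)$, so monotonicity covers larger $\varepsilon$.

For the second relation, apply Lemma~\ref{lem:zai} with $b=\Lambda/N$ and $t=CJ\Lambda/N=O(\eta^2)$, so that the error is $\kappa$. Integrate over $\varepsilon\le s\le\max(\varepsilon,1)$. The omitted tails $\E[A-1]_+$ and $\E[Z-1]_+$ are $O(n_0\kappa)$, by the previous paragraph and because $\sigma^2\le\Lambda/N\le C\eta^2/J^2$.

For the third relation, note that $\G_\sigma(\varepsilon)=\E[e^{Z-\sigma^2/2}-e^\varepsilon]_+$. When $|Z|\le C_1\eta$, we have $e^{Z-\sigma^2/2}=1+Z+O(\eta^2)$. For $C_1$ large, the complement has probability at most $\kappa$ under both $\mathcal N(0,\sigma^2)$ and $\mathcal N(\sigma^2,\sigma^2)$. The argument for the first relation now applies again.
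\end{proof}

\begin{remark}
The first relation in \eqref{eq:chain} is a multi-message form of the GPARV formula, since $A$ is a sum of independent terms, one per user. For a constant background of full support, each term is $1/N$ times the orthogonal projection of the lower-bound GPARV at $\varepsilon=0$ onto the affine functions of the report. The proof also shows that thresholding the linear statistic $\lambda_a$ is an optimal attack, within the stated error.
\end{remark}

\section{Joint Composition with Overlapping Bundles}\label{sec:joint}

Let $\R_1,\dots,\R_m$ be local randomizers with finite alphabets, and suppose each symbol has probability at least $\beta>0$ under every input. Fix $T$ \emph{bundles}, which are subsets of $[m]$ of size at most $w$ that together cover $[m]$. Each user draws one noisy record $Y=(\R_1(x),\dots,\R_m(x))$ with independent coordinates. For each bundle, the user sends the restriction of $Y$ to that bundle's shuffler. The analyzer thus learns $T$ marginal tables of the same noisy data.

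Let $\mathcal K$ be the family of nonempty subsets of bundles. For inputs $x,x_1^0,x_1^1$ and $b,b'\in\{0,1\}$, put
\[
\chi_j^{bb'}=\sum_y\frac{\R_j(x_1^b)(y)\,\R_j(x_1^{b'})(y)}{\R_j(x)(y)}-1 .
\]
In this section, $O(\cdot)$ and $C'$ may depend on $w$ and $\beta$.

\begin{theorem}\label{thm:joint}
If $n\ge C'T^4L^3$, the conclusions of Theorem~\ref{thm:main} and Corollary~\ref{cor:worst} hold for this protocol, with $\Delta=O(T^3L^3/n)$ and
\[
V=\sup_{x,x_1^0,x_1^1}\ \sum_{S\in\mathcal K}\Big(\prod_{j\in S}\chi_j^{00}+\prod_{j\in S}\chi_j^{11}-2\prod_{j\in S}\chi_j^{01}\Big).
\]
\end{theorem}

\begin{proof}
Call one symbol of each alphabet $0$. A \emph{pattern} $(S,u)$ is a set $S\in\mathcal K$ with an assignment $u$ of nonzero symbols to it. Let $\phi(y)\in\{0,1\}^d$ list the indicators $\mathbf 1[y_S=u]$ of all patterns, so that $d=O(T)$. By inclusion--exclusion, the tables and $\sum_i\phi(Y_i)$ determine each other. We may therefore take $\phi(Y)$ as the report. The affine functions of $\phi(y)$ are exactly the sums of functions of single bundles, and $\ln|\Y|=O(T)$.

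Let $y^A$ be $y$ with the coordinates in $A$ set to $0$, and let $\partial_Sf(y)=\sum_{A\subseteq S}(-1)^{|A|}f(y^A)$. The vector $\partial_S\phi(y)$ agrees with $\phi(y)$ on patterns whose set contains $S$, and it vanishes elsewhere.

\emph{Relation length.} If $S\notin\mathcal K$ and $1\le|S|\le w+1$, then $\partial_S\phi(y)=0$ is a relation of length at most $2^w$. A function $f$ that preserves these relations has $\partial_Sf=0$ for all such $S$. The same then holds for every nonempty $S\notin\mathcal K$, since each contains such a set. Now $f(y)=\sum_{S\subseteq[m]}\partial_Sf(y^{[m]\setminus S})$ shows that $f$ is affine in $\phi$. Hence $r\le2^w$.

\emph{Crowd size.} Fix $x$ and $\theta$. Let $\nu=\Var_x(\theta)$ and $\|v\|=|1-e^{i\ip\theta v}|$, which is symmetric and subadditive in $v$. For independent records $Y,Y'$ drawn with input $x$, we have $\E\|\phi(Y)-\phi(Y')\|^2=2\nu$. Fix a pattern $(S,u)$. Given $Y_S=u$, each $Y^A$ with $A\subseteq S$ has density at most $\beta^{-w}$ with respect to the law of $Y$. Also,
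\[
\partial_S\phi(Y)=\sum_{A\subseteq S}(-1)^{|A|}\big(\phi(Y^A)-\phi(Y')\big).
\]
So some $y$ with $y_S=u$ has $\|\partial_S\phi(y)\|=O(\sqrt\nu)$. The unit vector $e_{S,u}$ therefore satisfies $\|e_{S,u}\|\le O(\sqrt\nu)+\sum\|e_{S',u'}\|$, where the sum is over patterns that strictly extend $(S,u)$. A pattern extends at most $2^w$ others. Summing over the patterns of each size, from size $w$ downward, gives $\sum_{(S,u)}\|e_{S,u}\|=O(T\sqrt\nu)$. Thus $\Lambda=O(T^2)$, and Theorem~\ref{thm:crowd} gives $n_0=O(T^3\ln(2T))$. The stated threshold and $\Delta$ follow.

\emph{The constant.} The quantity $a^\top\Sigma_x^{-1}a$ is the squared norm of the projection, onto the affine functions of $\phi$, of the difference of the two densities with respect to the law of $Y$. These densities are
\[
\prod_{j}(1+f_j^b)=\sum_{S\subseteq[m]}\prod_{j\in S}f_j^b,\qquad f_j^b=\frac{\R_j(x_1^b)}{\R_j(x)}-1 .
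\]
Each $f_j^b$ is centered, so terms with different $S$ are orthogonal. The constant terms cancel, and the projection keeps exactly the terms with $S\in\mathcal K$. Finally, $\E f_j^bf_j^{b'}=\chi_j^{bb'}$.
\end{proof}

\begin{example}
Let $\X=[k]^m$ with $k\ge3$, and let $\R_j$ apply $k$-ary randomized response with parameter $\varepsilon_0$ to attribute $j$. Put
\[
\alpha=\frac{(e^{\varepsilon_0}-1)^2(1+e^{-\varepsilon_0})}{e^{\varepsilon_0}+k-1},\qquad\alpha'=\frac{\alpha}{e^{\varepsilon_0}+1}\le\frac\alpha2 .
\]
If $x_1^b$ agrees with $x$ at $j$, then $\chi_j^{bb}=\chi_j^{01}=0$. Otherwise $\chi_j^{bb}=\alpha$. If neither input agrees with $x$ at $j$, then $\chi_j^{01}$ is $\alpha$ when they agree with each other and $\alpha'$ when they do not. So every term is maximized when the three inputs are distinct in every attribute, and
\[
V=2\sum_{S\in\mathcal K}\big(\alpha^{|S|}-\alpha'^{\,|S|}\big).
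\]

Compare the bundled protocol on the same inputs. Let $\gamma=(e^{\varepsilon_0}-1)/(e^{\varepsilon_0}+k-1)$. A record drawn from $x_1^0$ has, in expectation, $\gamma m$ more agreements with $x_1^0$ than a record drawn from $x$ or $x_1^1$. Test whether some record exceeds the midpoint. By Hoeffding's inequality and Section~\ref{sec:review}, every general clone bound is at least $1-(1+ne^\varepsilon)e^{-\gamma^2m/2}$. Decompositions thus need $e^{\Omega(m)}$ users, while Theorem~\ref{thm:joint} determines the curve for all $w$-way tables with $m^{O(w)}$ users.
\end{example}

\section{Discussion: Tightness of the Bounds}\label{sec:tight}

In the following examples $\X=\{0,1\}$ and $b\ge3$ is an integer. We use the inequality $D_1(P\|Q)\ge\frac12|\hat P(\theta)-\hat Q(\theta)|$.

\paragraph{The threshold $r^2n_0$.}
Let $t\ge6$ be an integer and $\R(x)=x+\xi$, where $\xi$ equals $1$ or $t$ with probability $1/b$ each, and $0$ otherwise. Then $r\le t$. Each $v\in\V$ is a sum of at most three terms $\pm1,\pm t$, so $\Lambda=O(b)$ and $n_0=O(b\ln(bt))$. Take $n=bt^2$, which is $\Omega(r^2n_0/\ln n)$. At $\theta=2\pi/t$ we have $\Var_x(\theta)\le4\pi^2/n$, and so $\delta_n(0)\ge c/t$. But $\sigma=O(t^{-2})$. With $\delta=1/n$, the conclusion of Theorem~\ref{thm:main} would give $\delta_n(0)=O(t^{-2}\ln^3n)$, which is false for large $t$.

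\paragraph{The shift $n_0/n$.}
Let $\xi\sim\mathrm{Bern}(1/b)$. Put $\R(0)=1+\xi$ and $\R(1)=2\zeta+\xi$, where $\zeta$ is an independent fair bit. Then $\Lambda=O(b)$, $n_0=O(b\ln b)$ and $\sigma=0$. For $n\ge b$, the all-zero background and $\theta=\sqrt{b/n}$ give $\delta_n(0)\ge cb/n$. Since $\G_0(-\Delta)\le\Delta$, any valid shift for $\delta=o(1/n)$ is $\Omega(b/n)$.

\paragraph{The gap between $\Lambda$ and $n_0$.}
Choose $c_1,\dots,c_{8d}\in\{0,1\}^d$ so that every nonzero vector of $\{0,1\}^d$ has odd inner product with at least a quarter of them. A random choice fails with probability at most $2^de^{-d}<1$. Modulo $2$, there are at most $(800e)^{d/100}<2^d$ sums of at most $d/100$ of these vectors. Let $v\in\{0,1\}^d$ differ from all of those sums. For $b\ge d$, put $\R(x)=xv+2\zeta+\xi$. Here $\zeta$ is uniform on $\{0,1\}^d$, and independently $\xi$ is a uniformly random $c_j$ with probability $1/b$ and is $0$ otherwise.

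Among at most $bd/1000$ users with input $0$, at most $d/200$ have $\xi\ne0$, with probability at least $4/5$. Modulo $2$, the set of sums so obtained is disjoint from its translate by $v$. Hence $n_0>bd/1000$.

On the other hand, $\Lambda=O(b)$. To see this, write $\theta=\pi\omega+\theta'$ with $\omega\in\{0,1\}^d$ and $\|\theta'\|_\infty\le\pi/2$. The term $2\zeta$ gives
\[
\Var_x(\theta)\ge1-\prod_j\cos^2\theta_j'\ge c\min(1,\|\theta'\|_1^2/d).
\]
This proves \eqref{eq:index} with constant $O(d)$ if $\|\theta'\|_1>1$. It also does so if $\omega=0$, because then $|\ip{\theta'}{y-y'}|\le4\|\theta'\|_1$. In the remaining case, a quarter of the $c_j$ satisfy $|1-e^{i\ip\theta{c_j}}|\ge1$, so $\Var_x(\theta)\ge c/b$. Thus $n_0=\Omega(\Lambda d_0)$, and $b=d$ gives $n_0=\Omega(\Lambda^2)$.

\section{Limitation}\label{sec:limit}

We have not computed the absolute constant in Theorem~\ref{thm:main}, so the theorem does not yet replace a numerical accountant at moderate $n$. Its error is additive in $\varepsilon$, and it is small relative to $\sigma_*$ when $n\gg n_0^2L^4/V$. The shift in Corollary~\ref{cor:worst} leaves room for other datasets to be slightly worse than constant backgrounds, and constant backgrounds are indeed not always the exact maximizers~\cite{Shv26b}.

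The crowd size requires every report to be hidden, including rare ones. Randomizers with infinitely many reports must first be truncated or discretized. Protocols calibrated so that $n$ is comparable to $n_0$ lie outside the theorem. We do not know whether the term $\ln|\Y|$, which is the length of an encoded report, is needed in the threshold. The exponents in Theorem~\ref{thm:joint} are not optimized.

\section{Conclusion}

A multi-message shuffle protocol that hides its reports with constant probability has a Gaussian privacy curve in any sufficiently larger crowd. The curve depends only on means and covariances of reports, and the required crowd is controlled by a Fourier parameter and by the length of the relations among reports. This carries the specific bounds of the single-message model over to multi-message protocols, including ones for which decompositions give no useful guarantee.

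\begin{thebibliography}{BBGN20}
\bibitem[BC20]{BC20} V.~Balcer and A.~Cheu. Separating local \& shuffled differential privacy via histograms. In \emph{ITC}, 2020.
\bibitem[BBGN19]{Balle19} B.~Balle, J.~Bell, A.~Gasc\'on, and K.~Nissim. The privacy blanket of the shuffle model. In \emph{CRYPTO}, 2019.
\bibitem[BBGN20]{Balle20} B.~Balle, J.~Bell, A.~Gasc\'on, and K.~Nissim. Private summation in the multi-message shuffle model. In \emph{CCS}, 2020.
\bibitem[BLX18]{BLX18} A.~D. Barbour, M.~J. Luczak, and A.~Xia. Multivariate approximation in total variation, II: Discrete normal approximation. \emph{Ann. Probab.}, 46, 2018.
\bibitem[BEM$^+$17]{Prochlo} A.~Bittau et al. Prochlo: Strong privacy for analytics in the crowd. In \emph{SOSP}, 2017.
\bibitem[CSU$^+$19]{Cheu19} A.~Cheu, A.~Smith, J.~Ullman, D.~Zeber, and M.~Zhilyaev. Distributed differential privacy via shuffling. In \emph{EUROCRYPT}, 2019.
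\bibitem[DMNS06]{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem[EFM$^+$19]{Erl19} \'U.~Erlingsson, V.~Feldman, I.~Mironov, A.~Raghunathan, K.~Talwar, and A.~Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. In \emph{SODA}, 2019.
\bibitem[EFM$^+$20]{Erl20} \'U.~Erlingsson, V.~Feldman, I.~Mironov, A.~Raghunathan, S.~Song, K.~Talwar, and A.~Thakurta. Encode, shuffle, analyze privacy revisited: Formalizations and empirical evaluation. arXiv:2001.03618, 2020.
\bibitem[FMT21]{FMT21} V.~Feldman, A.~McMillan, and K.~Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. In \emph{FOCS}, 2021.
\bibitem[FMT23]{FMT23} V.~Feldman, A.~McMillan, and K.~Talwar. Stronger privacy amplification by shuffling for R\'enyi and approximate differential privacy. In \emph{SODA}, 2023. Corrected version on arXiv.
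\bibitem[GGK$^+$21]{Ghazi21} B.~Ghazi, N.~Golowich, R.~Kumar, R.~Pagh, and A.~Velingker. On the power of multiple anonymous messages. In \emph{EUROCRYPT}, 2021.
\bibitem[KV83]{KV83} V.~A. Kaimanovich and A.~M. Vershik. Random walks on discrete groups: Boundary and entropy. \emph{Ann. Probab.}, 11, 1983.
\bibitem[KLP17]{KLP17} G.~Kuperberg, S.~Lovett, and R.~Peled. Probabilistic existence of regular combinatorial structures. \emph{Geom. Funct. Anal.}, 27, 2017.
\bibitem[Min73]{Min73} J.~Mineka. A criterion for tail events for sums of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete}, 25, 1973.
\bibitem[Shv26a]{Shv26a} A.~Shvets. Fixed-composition shuffle asymptotics in the full-support Gaussian regime. arXiv:2602.09029, 2026.
\bibitem[Shv26b]{Shv26b} A.~Shvets. Minimax binary counting under shuffle privacy: Poisson limits and randomized-response optimality. arXiv:2603.10073, 2026.
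\bibitem[Sta59]{Sta59} A.~J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Information and Control}, 2, 1959.
\bibitem[SCW25]{SCW25} P.~Su, H.~Cheng, and P.~Wang. Decomposition-based optimal bounds for privacy amplification via shuffling. arXiv:2504.07414, 2025.
\bibitem[TL26]{TL26} S.~Takagi and S.~P. Liew. Analysis of shuffling beyond pure local differential privacy. arXiv:2601.19154, 2026.
\bibitem[TV06]{TV06} T.~Tao and V.~Vu. \emph{Additive Combinatorics}. Cambridge University Press, 2006.
\bibitem[Zai87]{Zai87} A.~Yu. Zaitsev. On the Gaussian approximation of convolutions under multidimensional analogues of S.~N. Bernstein's inequality conditions. \emph{Probab. Theory Related Fields}, 74:535--566, 1987.
\end{thebibliography}

\end{document}
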